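# Lower bounds in the handicap for deterministic Newton methods on sufficient linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Interior point methods for $P_*(\kappa)$ linear complementarity problems learn about their data by solving Newton systems with positive diagonal scalings. We prove that every deterministic method with only this access needs $\Omega(\min\{n,\sqrt{(1+\kappa)n}\,\log(1/\varepsilon)\})$ systems, in the worst case, to reduce the complementarity gap of a perfectly centered starting point by a factor $\varepsilon\le 1/10$. Each right-hand side counts as one system. The scalings, the right-hand sides and all other computations are unrestricted, so the bound covers predictors of every order and every neighborhood of the central path. It is attained, up to an absolute constant, on the problems that become monotone after a row scaling of ratio at most $1+4\kappa$. For the whole class $P_*(\kappa)$ we give a method that uses $O((1+\kappa)^{2/3}\log(2+\kappa)\sqrt n\,\log(1/\varepsilon))$ systems from the same start. The lower bound does not cover randomized methods or transposed systems.

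**Keywords** Linear complementarity · Interior-point · Handicap · Oracle complexity

## 1 Introduction

In this paper we ask how many Newton systems must be solved to find an approximate solution of a sufficient linear complementarity problem (LCP). By a theorem of Väliaho [15], a matrix is sufficient exactly when it is $P_*(\kappa)$ for some $\kappa\ge0$. The least such $\kappa$ is its handicap. The classical bound for this class is $O((1+\kappa)\sqrt nL)$ iterations, where $L$ is the logarithm of the required gap reduction. It was obtained by Kojima et al. [9], and by Miao [12] for a predictor-corrector method.

Gurtuna et al. [8] reached the same bound with corrector-predictor methods that do not use $\kappa$. Their predictor of order $m$ solves $m$ systems with one matrix. Raising $m$ improves the asymptotic order of convergence and the observed iteration counts, but not their complexity bound. This leaves open whether a better use of the backsolves could remove the dependence on the handicap, or bring superlinear convergence into the global bound.

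Two recent papers improve the dependence on $\kappa$. Ma, Végh and Vladu [11] reduce the gap by a constant factor in $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$ Newton steps, which is a gain when $1+\kappa>n^{5/4}$. E.-Nagy and Végh [7] solve the problem in time polynomial in the input size and in the smallest handicap obtainable by row scaling.

The lower bounds for interior point methods that we know of restrict the step rule or the trajectory [1, 2, 6, 14]. Bounds without such restrictions are known for algorithms that use matrix-vector products, for example on linear systems [5] and matrix games [10]. They do not apply here, since one Newton step solves a whole linear system, with a scaling chosen by the algorithm.

We prove that any deterministic method that sees the problem only through Newton systems must solve
$$\Omega\bigl(\min\{n,\ \sqrt{(1+\kappa)n}\,L\}\bigr)$$
of them in the worst case. The first term cannot be dropped, because $n$ systems reveal the data. Within this class of methods, the bound has three consequences.

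- For bounded $\kappa$ and $L\le\sqrt n$, the first order method of [8] is optimal up to a constant. No higher order method can improve the order of the total number of backsolves.
- The handicap has a polynomial price, although the hard problems have handicap zero after row scaling. For $\kappa\ge n$, even a tenfold reduction of the gap costs as many systems as reading the matrix, up to a constant.
- The worst-case error decreases at most linearly during the first $\Omega(n)$ systems, whatever the asymptotic order of the method.

The bound is sharp in $n$, $\kappa$ and $L$ on the subclass of row-scaled monotone problems. For the whole class $P_*(\kappa)$ we prove an upper bound with exponent $2/3$ of $\kappa$, apart from a logarithm. We do not close the gap between $1/2$ and $2/3$ for that class.

The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [13], together with the barrier argument of Batson, Spielman and Srivastava [3]. It counts systems in exact real arithmetic and is not a bound on running time. No attempt is made to optimize constants.

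**Conventions** Products, quotients and functions of vectors are taken componentwise. The vector of ones is $e$, the unit vectors are $e_i$, and $\lceil x,s\rfloor$ denotes concatenation. For $z=\lceil x,s\rfloor$ we put $\mu(z)=x^Ts/n$. The Euclidean norm and its operator norm are written $\|\cdot\|$, and $\|p\|_\lambda^2=\sum_i\lambda_ip_i^2$. The restriction of $h$ to an index set $\mathcal J$ is $h_{\mathcal J}$, and $\xi_+=\max\{\xi,0\}$.

## 2 The sufficient horizontal linear complementarity problem and its Newton systems

For $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the horizontal LCP is
$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0. \tag{1}$$
Let $\Phi=\{\lceil u,v\rfloor:Qu+Rv=0\}$. The problem is $P_*(\kappa)$ if
$$\sum_i(-u_iv_i)_+\le(1+4\kappa)\sum_i(u_iv_i)_+\qquad\text{on }\Phi. \tag{2}$$
We say that it is $D(\kappa)$ if there are weights $1\le\lambda_i\le1+4\kappa$ with
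$$\sum_i\lambda_iu_iv_i\ge0\qquad\text{on }\Phi. \tag{3}$$
Clearly (3) implies (2), and for $\kappa=0$ both say that the problem is monotone. Matrices that can be scaled to monotone ones are studied in [4, 7]. The test problems with prescribed handicap in [8, Sect. 5] are all $D(\kappa)$.

We assume that a strictly feasible point on the central path is given. Dividing each variable by its starting value multiplies all products $u_iv_i$ by the same number. We may therefore take this point to be $\lceil e,e\rfloor$. By (2), the matrix $Q-R$ is nonsingular. After multiplication by $2(Q-R)^{-1}$, the linear equations in (1) read
$$r(z):=x-s-C(x+s-2e)=0 \tag{4}$$
for some matrix $C$. We use this form throughout. Then $\Phi$ is given by $u-v=C(u+v)$, and (3) says that $\|Cp\|_\lambda\le\|p\|_\lambda$ for all $p$.

A *query* consists of vectors $x,s>0$ and $a,\tilde b\in\mathbb R^n$. Its *answer* is the solution of
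$$su+xv=a,\qquad Qu+Rv=\tilde b. \tag{5}$$
The answer exists and is unique, because a solution of the homogeneous system has $uv\le0$, hence $uv=0$ by (2), hence $u=v=0$. Subtracting $\lceil\tilde b/2,-\tilde b/2\rfloor$ reduces any query to one with $\tilde b=0$, so we consider only these. The query with $x=s=e$ yields the product $Ca$.

A *method* knows $n$, $\kappa$ and $\varepsilon$. It chooses each query as an arbitrary function of the earlier answers, and finally outputs a point $z\ge0$. The vectors $x,s$ in a query need not be feasible or centered. Algorithms 2 and 3 of [8] are methods in this sense, with $2$ and $m+1$ queries per iteration. Systems involving $C^T$ are not queries.

The output may be infeasible. Its error is
$$\operatorname{err}(z)=\max\{\mu(z),\|r(z)\|_\infty\}.$$
Let $K_D$ and $K_*$ be the least numbers of queries with which a method can guarantee $\operatorname{err}(z)\le\varepsilon$ on all $D(\kappa)$ problems and on all $P_*(\kappa)$ problems, respectively.

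**Theorem 1** *There are absolute constants $c_1,c_2>0$ such that for all $n\ge1$, $\kappa\ge0$ and $0<\varepsilon\le1/10$, with $L=\log(1/\varepsilon)$,*
$$c_1\min\{n,\sqrt{(1+\kappa)n}\,L\}\ \le\ K_D\ \le\ c_2\min\{n,\sqrt{(1+\kappa)n}\,L\},$$
$$K_D\ \le\ K_*\ \le\ c_2\min\{n,\ (1+\kappa)^{2/3}\log(2+\kappa)\sqrt n\,L\}.$$

The lower bound is proved in Sect. 3 and the upper bounds in Sect. 4. From now on we write
$$\nu=(1+2\kappa)n.$$
The following lemma deals with infeasible outputs.

**Lemma 1** *Suppose that (3) holds, $z=\lceil x,s\rfloor\ge0$ and $\operatorname{err}(z)\le\varepsilon\le1/2$. Put $\tilde x=x-r(z)/2$ and $\tilde s=s+r(z)/2$. Then $\lceil\tilde x-e,\tilde s-e\rfloor\in\Phi$, and*
$$\lambda^T(\tilde x\tilde s)\le4\varepsilon\nu,\qquad\lambda^T(x+s)\le4\nu.$$

*Proof* The first claim follows from (4). Let $A=\lambda^T(\tilde x\tilde s)$. Since $\lambda^Te\le2\nu$, inequality (3) gives $\lambda^T(x+s)\le A+2\nu$. Moreover $\tilde x\tilde s\le xs+\varepsilon(x+s)/2$, so $A\le2\varepsilon\nu+\varepsilon(A+2\nu)/2$. Both estimates follow. □

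## 3 A lower bound for deterministic methods

We prove the following explicit statement.

**Theorem 2** *Let $\nu\ge2^{34}$, $\rho=2^{16}/\sqrt\nu$, and let $k$ be an integer with $1\le k\le2^{-14}n$. For every deterministic method that makes fewer than $k$ queries, there is a $D(\kappa)$ problem on which its output satisfies*
$$\operatorname{err}(z)\ge\tfrac15(1-\rho)^{2k}.$$

An adversary will answer the queries without fixing the problem. Each new direction that it reveals has large entries of opposite signs at two fresh indices, so that nonnegativity blocks long steps. The weights in (3) are decided only at the end. Indices that the adversary has used receive weight $1$, and all others receive weight $1+4\kappa$.

The difficulty is that lowering a weight changes the form (3) on answers already given. We therefore keep a copy $h$ of the heavily weighted coordinates and work with a fixed form on a larger space.

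### 3.1 Technical results

For $w=\lceil u,v,h\rfloor$ and $w'=\lceil u',v',h'\rfloor$ in $\mathbb R^{3n}$, define
$$\langle w,w'\rangle=u^Tv'+v^Tu'+4\kappa h^Th',\qquad G(w)=\tfrac12\langle w,w\rangle=u^Tv+2\kappa\|h\|^2.$$
Orthogonality in $\mathbb R^{3n}$ refers to this form. The vector $\mathbf 1=\lceil e,e,e\rfloor$ has $G(\mathbf 1)=\nu$. We say that $w$ *solves* a query if $su+xv=a$.

A *state* consists of disjoint index sets $\mathcal I,\mathcal J$, a subspace $V\subset\mathbb R^{3n}$, and a subspace $H\subset\mathbb R^n$ containing $e$. For each $i\in\mathcal I$, one of the coordinates $u_i,v_i$ is *marked*. We write $w_{[i]}$ for the marked coordinate and $w_{(i)}$ for the other one. A state must satisfy three conditions.

- **(A)** The form $\langle\cdot,\cdot\rangle$ vanishes on $V\times V$, and $w\mapsto(w_{[i]})_{i\in\mathcal I}$ is a bijection from $V$ onto $\mathbb R^{\mathcal I}$.
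- **(B)** Every $w\in V$ has $u_j=v_j$ for $j\notin\mathcal I$, $u_j=h_j$ for $j\in\mathcal J$, and $h\in H$.
- **(C)** Every $h\in H$ has $\|h\|^2\le2\|h_{\mathcal J}\|^2$.

Condition (A) has the following consequence.

- **(A′)** If all coordinates of $w$ other than $w_{(i)}$, $i\in\mathcal I$, are prescribed, then exactly one choice of the latter makes $w$ orthogonal to $V$.

Let $H'$ be the space of vectors in $\mathbb R^n$ that are orthogonal to $H$ and vanish outside $\mathcal J$. By (C), restriction to $\mathcal J$ is injective on $H$. The restrictions of $H$ and $H'$ are orthogonal complements in $\mathbb R^{\mathcal J}$. Hence
$$h\mapsto h_{\mathcal J}\ \text{ is a bijection from }H+H'\text{ onto }\mathbb R^{\mathcal J}. \tag{6}$$

To maintain (C), we use the upper barrier of [3]. Let $f_j$ be the orthogonal projection of $e_j$ on $H$. Let $M=\sum_{j\notin\mathcal J}f_jf_j^T$, regarded as an operator on $H$, and put
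$$\theta=\frac14+\frac{16(n-|\mathcal J|)}n,\qquad\Psi(H,\mathcal J)=\operatorname{tr}(\theta I-M)^{-1}.$$
We set $\Psi=\infty$ unless $M\prec\theta I$. Since $h^TMh=\|h\|^2-\|h_{\mathcal J}\|^2$ on $H$, condition (C) holds whenever $\Psi<\infty$ and $|\mathcal J|\ge63n/64$.

**Lemma 2** *If $\Psi(H,\mathcal J)\le n/16$, then $\Psi(H,\mathcal J\setminus\{j\})\le\Psi(H,\mathcal J)$ for all but at most $n/8$ indices $j\in\mathcal J$. Moreover, $\Psi(H+\mathbb Rg,\mathcal J)\le\Psi(H,\mathcal J)+4$ for every $g\in H+H'$.*

*Proof* Let $Z=((\theta+16/n)I-M)^{-1}$ and $d=\Psi(H,\mathcal J)-\operatorname{tr}Z$. Diagonalizing $M$ shows that $d\ge(16/n)\operatorname{tr}Z^2$. The nonnegative numbers
$$U_j=f_j^TZ^2f_j/d+f_j^TZf_j$$
have sum $\operatorname{tr}Z^2/d+\operatorname{tr}Z\le n/8$, so at most $n/8$ of them exceed $1$.

If $U_j\le1$, then $f_j^TZf_j<1$, and hence $M+f_jf_j^T\prec(\theta+16/n)I$. The Sherman–Morrison formula gives
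$$\Psi(H,\mathcal J\setminus\{j\})=\operatorname{tr}Z+\frac{f_j^TZ^2f_j}{1-f_j^TZf_j}\le\operatorname{tr}Z+d.$$

For the last claim we may assume $0\ne g\in H'$. Adjoining $g$ adds one zero eigenvalue to $M$, which contributes $1/\theta\le4$. □

The next lemma shows how to answer an arbitrary query.

**Lemma 3** *Consider a state, a set $\mathcal B$ of $210$ indices outside $\mathcal I\cup\mathcal J$, and a query that no vector of $V$ solves. There are distinct $i,i'\in\mathcal B$, a choice of marked coordinates for them, and a vector $\omega=\lceil u,v,h\rfloor$ such that:*

1. *some vector of $V+\mathbb R\omega$ solves the query;*
2. *$\omega$ is orthogonal to $V$, $G(\omega)=0$, and $\omega_{[j]}=0$ for $j\in\mathcal I$;*
3. *$u_j=v_j$ for $j\notin\mathcal I\cup\{i,i'\}$, $u_j=h_j$ for $j\in\mathcal J$, and $h\in H+H'$;*
4. *$\omega_{[i]}\ge1/4$, $\omega_{[i']}\le-1/4$, and $\sum_{j\notin\mathcal I}(u_j^2+v_j^2)+4\kappa\|h\|^2=2$.*

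*Proof* Let $U$ be the space of all $w=\lceil u,v,h\rfloor$ that are orthogonal to $V$ and satisfy
$$h\in H+H',\qquad u_j=v_j\ \ (j\notin\mathcal I\cup\mathcal B),\qquad u_j=h_j\ \ (j\in\mathcal J).$$
By (6), the displayed conditions define a space of dimension $n+|\mathcal I|+210$. Hence $\dim U\ge n+210$. Also $V\subset U$.

For $w\in U$, let $\bar w=\lceil\bar u,\bar v,\bar h\rfloor$ be the unique element of $w+V$ whose marked coordinates vanish. Define the linear maps
$$p(w)=\bigl\lceil(\bar u_j+\bar v_j)_{j\notin\mathcal I},\ \sqrt{8\kappa}\,\bar h\bigr\rfloor,\qquad q(w)=(\bar u-\bar v)_{\mathcal B}.$$
Since $w$ is orthogonal to $V$ and $G$ vanishes on $V$,
$$4G(w)=4G(\bar w)=\|p(w)\|^2-\|q(w)\|^2. \tag{7}$$

Suppose that $0\ne w\in U$ and $su+xv=0$. Then $u_j=v_j=0$ outside $\mathcal I\cup\mathcal B$, so $h=0$ by (6). Thus $G(w)=u^Tv<0$, and (7) gives $\|p(w)\|<\|q(w)\|$. In particular $q(w)\ne0$. The map $w\mapsto(su+xv,\,q(w))$ is therefore injective on $U$, and hence bijective onto $\mathbb R^n\times\mathbb R^{\mathcal B}$.

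It follows that there are a linear map $T$ with $\|T\|<1$ and a vector $a^\circ$ such that
$$p(w)=Tq(w)+\gamma a^\circ\qquad\text{whenever }w\in U\text{ and }su+xv=\gamma a.$$
If $a^\circ=0$, the vector $w$ with $\gamma=1$ and $q(w)=0$ has $p(w)=0$. Then (6) and (A′) give $\bar w=0$, so $w\in V$ solves the query. This is excluded, so $a^\circ\ne0$.

At most $143$ indices $j\in\mathcal B$ have $|a^\circ_j|>\|a^\circ\|/12$. Among the others there is a set of $32$ on which the entries $T_{jj}$ are all nonnegative or all nonpositive. Fix $i$ in this set. Row $i$ and column $i$ of $T$ each have at most $15$ entries of modulus greater than $1/4$. So the set contains $i'\ne i$ with $|T_{ii'}|,|T_{i'i}|\le1/4$.

Take $q=e_i-e_{i'}$. Since $\|Tq\|<\sqrt2$, there is $\gamma>0$ with $\|Tq+\gamma a^\circ\|=\sqrt2$, and necessarily $\gamma\|a^\circ\|<3$. Let $w\in U$ satisfy $su+xv=\gamma a$ and $q(w)=q$, and set $\omega=\bar w$. Properties 1–3 follow from the construction and (7). The sum in property 4 equals $(\|p(w)\|^2+\|q\|^2)/2=2$.

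Finally, the entries $p_i,p_{i'}$ of $p(w)$ satisfy $|p_i-T_{ii}|\le1/2$ and $|p_{i'}+T_{i'i'}|\le1/2$. If the diagonal entries are nonnegative, then
$$\bar u_i=(p_i+1)/2\ge1/4,\qquad\bar u_{i'}=(p_{i'}-1)/2\le-1/4,$$
and we mark these two coordinates. If they are nonpositive, then $\bar v_i\le-1/4$ and $\bar v_{i'}\ge1/4$. We mark those and exchange the names $i,i'$. □

### 3.2 The adversary

Fix a method as in Theorem 2. When it has produced its output $\lceil\hat x,\hat s\rfloor$, we append the query
$$u+v=\hat x+\hat s-2e, \tag{8}$$
and then arbitrary fixed queries until there are $k$ in all. To answer with $w$ means to return the first two blocks of $w$. Put $\tau_t=(1-\rho)^t$ and $\nu_t=\nu-2t$. Note that $\rho\le1/2$ and $\nu_k\ge0.9\nu$.

**Algorithm 1** (Adversary)

Set $\mathcal I=\emptyset$, $\mathcal J=\{1,\dots,n\}$, $V=\{0\}$, $H=\mathbb Re$. For $t=1,\dots,k$, perform the following steps.

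*(release step)* Repeat $210$ times: remove from $\mathcal J$ an index drawn uniformly from those $j\in\mathcal J$ that satisfy
$$\Psi(H,\mathcal J\setminus\{j\})\le\Psi(H,\mathcal J),\qquad\sum_{l<t}(1-\rho)^{2(t-l)}(h^l_j)^2\le\frac8{\rho\nu}. \tag{9}$$
Let $\mathcal B_t$ be the set of removed indices.

*(answer step)* If a vector of $V$ solves the $t$-th query, answer with it, and replace the query by one that no vector of $V$ solves. Apply Lemma 3 with $\mathcal B=\mathcal B_t$ to obtain $i,i'$ and $\omega^t=\lceil u^t,v^t,h^t\rfloor$. If no answer has been given yet, answer with the vector in property 1.

*(update step)* Define $\pi^t\in\mathbb R^{3n}$ as follows.

- Its $h$-block is $\rho e$, and $u_j=v_j=\rho$ for $j\notin\mathcal I\cup\{i,i'\}$.
- Its marked coordinates are $0$ on $\mathcal I$ and $1$ at $i,i'$.
- The coordinates $\pi^t_{(i)},\pi^t_{(i')}$ are chosen so that $G(\pi^t)=\langle\pi^t,\omega^t\rangle=0$.
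- The remaining coordinates are chosen so that $\pi^t$ is orthogonal to $V$.

Add $i,i'$ to $\mathcal I$, adjoin $\omega^t,\pi^t$ to $V$, and adjoin $h^t$ to $H$.

A subscript $t$ on $\mathcal I,\mathcal J,V,H$ refers to the end of round $t$.

**Lemma 4** *Algorithm 1 is well defined and maintains (A)–(C). At each draw, at least $n/2$ indices satisfy (9). Moreover,*
$$\sum_{j\in\mathcal J_t}(h_j^t)^2\le n/\nu,\qquad\pi^t_{(i)}+\pi^t_{(i')}=-\rho^2\nu_t. \tag{10}$$

*Proof* We use induction on the steps. At most $210k\le n/64$ indices are ever removed. Initially $\Psi=4$. It does not increase in a release step, and by Lemma 2 it increases by at most $4$ in an update step. Hence $\Psi\le4(k+1)\le n/16$, and (C) holds throughout.

The first part of (10) follows from properties 3 and 4 of Lemma 3. Consequently, the sums in (9), added over $j\in\mathcal J$, total at most $n/(\rho\nu)$. Each condition in (9) thus excludes at most $n/8$ indices, which leaves at least $n/2$.

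A replacement query exists because $\dim V<n$. Write $\alpha=\omega^t_{[i]}$ and $\beta=-\omega^t_{[i']}$, so that $\alpha,\beta\ge1/4$. The equation $G(\pi^t)=0$ is the second part of (10). The equation $\langle\pi^t,\omega^t\rangle=0$ prescribes $\alpha\pi^t_{(i)}-\beta\pi^t_{(i')}$. Neither involves the unmarked coordinates on $\mathcal I_{t-1}$, because the marked ones vanish there in both vectors. Since $\alpha+\beta>0$, the two equations have a unique solution, and (A′) then completes $\pi^t$.

The marked coordinates of $\omega^t$ and $\pi^t$ vanish on $\mathcal I_{t-1}$, and at $i,i'$ they equal $(\alpha,-\beta)$ and $(1,1)$. These pairs are independent, so (A) is preserved. Condition (B) is preserved by construction. □

The random draws ensure that later indices interfere little with earlier answers. Define
$$S_t=\sum_{l=t+1}^k(1-\rho)^{l-t}\sum_{j\in\mathcal B_l}|h^t_j|.$$

**Lemma 5** *With positive probability, $S_t\le1/32$ for all $t=1,\dots,k$.*

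*Proof* Fix $t$. A draw $j$ in round $l>t$ contributes $X=(1-\rho)^{l-t}|h_j^t|$ to $S_t$. By (9), we have $0\le X\le\delta:=(8/(\rho\nu))^{1/2}$. By Lemma 4 and the Cauchy–Schwarz inequality, the expectation of $X$ given the past is at most
$$(1-\rho)^{l-t}\,\frac2n\,\sqrt n\,\sqrt{\frac n\nu}=\frac{2(1-\rho)^{l-t}}{\sqrt\nu}.$$
Over all later draws, these bounds sum to at most $420/(\rho\sqrt\nu)<1/128$.

Since $\exp\xi\le1+2\xi$ on $[0,1]$, successive conditioning gives $\mathbb E\exp(S_t/\delta)\le\exp(1/(64\delta))$. Markov's inequality yields
$$\Pr(S_t>1/32)\le\exp(-1/(64\delta))\le\exp(-\nu^{1/4}).$$
The lemma follows because $k\exp(-\nu^{1/4})<1$. □

We fix an outcome with this property. Then every point of $\mathbf 1+V_k$ with nonnegative marked coordinates has a large value of $G$, as the next proposition shows.

**Proposition 1** *There are numbers $y_j\ge0$, $j\in\mathcal I_k$, with $\sum_jy_j\le\nu$, such that*
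$$G(\zeta)=\tau_k^2\nu_k+\sum_{j\in\mathcal I_k}y_j\zeta_{[j]}\qquad\text{for all }\zeta\in\mathbf 1+V_k. \tag{11}$$

*Proof* Put $\zeta^0=\mathbf 1$ and $\zeta^t=\zeta^{t-1}-\tau_{t-1}\pi^t\in\mathbf 1+V_t$. By induction, the marked coordinates of $\zeta^t$ vanish on $\mathcal I_t$. Its $h$-block, and its $u$- and $v$-coordinates outside $\mathcal I_t$, all equal $\tau_t$. Thus $G(\zeta^t)=\tau_t^2\nu_t$.

By (A), there are unique numbers $y_j$ with
$$\langle\mathbf 1,w\rangle=\sum_{j\in\mathcal I_k}y_jw_{[j]}\qquad(w\in V_k). \tag{12}$$
On $V_k$ we have $G(\mathbf 1+w)=\nu+\langle\mathbf 1,w\rangle$. Subtracting the value at $\zeta^k$ gives (11).

Let $Y_t$ be the sum of the $y_j$ over $\mathcal I_k\setminus\mathcal I_t$. Evaluating (11) at $\zeta^t$ gives $\tau_tY_t=\tau_t^2\nu_t-\tau_k^2\nu_k$, so
$$0\le Y_t\le\tau_t\nu_t. \tag{13}$$
In particular $Y_0\le\nu$. It remains to prove nonnegativity.

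Let $i,i',\alpha,\beta$ belong to round $t$. By (A), we may replace $\mathbf 1$ by $\zeta^{t-1}$ in (12). Taking $w=\pi^t$ and using (10), we obtain
$$y_i+y_{i'}=\tau_{t-1}\bigl(2+(2\rho-\rho^2)\nu_t\bigr)-\rho Y_t.$$
Together with (13) and $\rho^2\nu_t\ge2$, this gives
$$\tfrac12\rho\nu\tau_{t-1}\le y_i+y_{i'}\le2\rho\nu\tau_{t-1}. \tag{14}$$

Now take $w=\omega^t$. Every $j\in\mathcal I_k\setminus\mathcal I_t$ lies in $\mathcal J_t$, so $\omega^t_{[j]}=h^t_j$. Hence
$$\Delta:=\alpha y_i-\beta y_{i'}=\langle\zeta^{t-1},\omega^t\rangle-\sum_{j\in\mathcal I_k\setminus\mathcal I_t}y_jh_j^t.$$
The indices in $\mathcal I_{t-1}$ contribute nothing to the inner product. Property 4 of Lemma 3 and the Cauchy–Schwarz inequality therefore give
$$|\langle\zeta^{t-1},\omega^t\rangle|\le2\sqrt\nu\,\tau_{t-1}=2^{-15}\rho\nu\tau_{t-1}.$$

Assume, by backward induction on $t$, that the $y_j$ of all later rounds are nonnegative. By (14), those of round $l$ are at most $2\rho\nu\tau_{l-1}$. It follows that
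$$|\Delta|\le\rho\nu\tau_{t-1}(2^{-15}+2S_t)\le\tfrac18\rho\nu\tau_{t-1}\le\tfrac14(y_i+y_{i'}).$$
Since $\alpha,\beta\ge1/4$, both
$$(\alpha+\beta)y_i=\beta(y_i+y_{i'})+\Delta\quad\text{and}\quad(\alpha+\beta)y_{i'}=\alpha(y_i+y_{i'})-\Delta$$
are nonnegative. This completes the induction. □

### 3.3 The hard problem

*Proof of Theorem 2* Set $\lambda_j=1+4\kappa$ for $j\in\mathcal J_k$, and $\lambda_j=1$ otherwise. By (B) and (C), every $w=\lceil u,v,h\rfloor$ in $\mathbb R\mathbf 1+V_k$ satisfies
$$\lambda^T(uv)=u^Tv+4\kappa\|h_{\mathcal J_k}\|^2\ge G(w). \tag{15}$$
On $V_k$ the right-hand side is zero, so $\|u-v\|_\lambda\le\|u+v\|_\lambda$ there. The rule $C(u+v)=u-v$, for $w\in V_k$, thus defines a linear map on a subspace of $\mathbb R^n$, and this map does not increase $\|\cdot\|_\lambda$. Extend it by zero on the orthogonal complement for that norm.

The resulting problem (4) is $D(\kappa)$, and its space $\Phi$ contains every answer that was given. Answers are unique and the method is deterministic. On this problem it therefore makes the same queries and returns the same output $\hat z$.

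Let $\varepsilon=\operatorname{err}(\hat z)$. We may assume $\varepsilon\le1/2$. Let $w\in V_k$ be the vector that answered (8), and put $\zeta=\mathbf 1+w$. By uniqueness, the first two blocks of $\zeta$ are the vectors $\tilde x,\tilde s$ of Lemma 1. Their entries are at least $-\varepsilon/2$. Proposition 1, inequality (15) and Lemma 1 give
$$0.9\,\nu\tau_k^2-\tfrac12\varepsilon\nu\le G(\zeta)\le\lambda^T(\tilde x\tilde s)\le4\varepsilon\nu.$$
Hence $\varepsilon\ge\tau_k^2/5$. □

When $\kappa=0$, the map in this proof is an isometry and can be extended to an orthogonal matrix. In that case the hard problem can be taken skew-symmetric.

*Proof of the lower bound in Theorem 1* At least one query is needed. Indeed, $C=I$ and $C=-I$ both define monotone problems. A point with residual at most $1/10$ for both has $x,s\ge0.95e$, so its gap is too large. This settles the case $\nu<2^{34}$.

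Otherwise put $k=K_D+1\le2K_D$. If $k>2^{-14}n$, we are done. If not, Theorem 2 gives $(1-\rho)^{2k}\le5\varepsilon$. Since $1-\rho\ge\exp(-2\rho)$, we obtain $4\rho k\ge\log(1/(5\varepsilon))\ge L/4$. □

The bound persists for standard LCPs with $P$-matrices, and for scalings with zero entries. Such scalings provide products with the matrix and solves with complementary bases.

**Corollary 1** *Let $\varepsilon\le1/20$. The lower bound in Theorem 1 remains valid, with another absolute constant, if both of the following changes are made:*

- *the problems are restricted to those with $\Phi=\{\lceil u,Mu\rfloor\}$, where $u^T\operatorname{diag}(\lambda)Mu>0$ for all $u\neq0$ and some weights $1\le\lambda_i\le1+4\kappa$;*
- *queries are allowed with any $x,s\ge0$ such that $x+s>0$.*

*Proof* Let $C$ be any $D(\kappa)$ problem, and put $\eta=\varepsilon/(8\nu)$. The matrix $(1-\eta)C$ is a strict contraction for $\|\cdot\|_\lambda$, so it defines a problem of the restricted kind.

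With $p=u+v$ and $d=(s-x)/(s+x)$, a query to this problem amounts to solving
$$p+(1-\eta)\,d\,(Cp)=2a/(x+s).$$
This is a query to $C$ with the positive coefficients $e\pm(1-\eta)d$. So a method for the restricted class can be simulated, query for query, with access to $C$.

The two residuals of its output differ by $\eta C(x+s-2e)$. By Lemma 1, the maximum norm of this vector is at most
$$\eta\|x+s-2e\|_\lambda\le\eta\,\lambda^T(x+s+2e)\le\varepsilon.$$
The simulation therefore solves $C$ with error at most $2\varepsilon$, and the lower bound of Theorem 1 applies. □

## 4 Upper bounds

The $n$ products $Ce_i$ determine the problem. After these queries, Algorithm 2 of [8] can be run without further access. Hence $K_D\le K_*\le n$. The remaining bounds come from two feasible short step methods, both started at $z=\lceil e,e\rfloor$ with $\tau=1$.

### 4.1 Row-scaled monotone problems

Here the usual analysis of weighted path following applies. The weights occur only in the proof.

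Put $\theta=1/(8\sqrt{(1+4\kappa)n})$. At each iteration replace $\tau$ by $(1-\theta)\tau$, solve (5) with $a=\tau e-xs$, and take the full step.

**Proposition 2** *If (3) holds, then the iterates are positive and satisfy $\|xs/\tau-e\|_\lambda\le1/4$.*

*Proof* After the reduction of $\tau$, this norm is at most $(1/4+\theta\|e\|_\lambda)/(1-\theta)\le3/7$. In particular $xs\ge(4/7)\tau e$. Since $4u_iv_i\le a_i^2/(x_is_i)$, inequality (3) gives
$$\|uv\|_\lambda\le\sum_i\lambda_i|u_iv_i|\le2\sum_i\lambda_i(u_iv_i)_+\le\frac12\cdot\frac74\cdot\frac9{49}\,\tau<\frac\tau4.$$
For $0\le\gamma\le1$ we have
$$(x+\gamma u)(s+\gamma v)=(1-\gamma)xs+\gamma\tau e+\gamma^2uv>0.$$
This proves positivity, and $\gamma=1$ gives the invariant. □

Thus $\mu(z)\le5\tau/4$, and $O(\sqrt{(1+\kappa)n}\,L)$ queries suffice. This proves the upper bound for $K_D$.

### 4.2 General $P_*(\kappa)$ problems

Fix a point $z>0$ with $\max_ix_is_i\le2\min_ix_is_i$. For $\lceil u,v\rfloor\in\Phi$, write
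$$p=u/x+v/s,\qquad q=u/x-v/s.$$
If $\|d\|_\infty\le1/2$, the equation $p=dq+a$ is a query. We denote the $q$-part of its answer by $F(d)a$.

Since $4uv=xs(p^2-q^2)$, condition (2) gives
$$\sum_i(q_i^2-p_i^2)_+\le2(1+4\kappa)\sum_i(p_i^2-q_i^2)_+.$$
Also $p_i^2-q_i^2\le2a_i^2-q_i^2/2$. Combining these inequalities gives $\|q\|^2\le(12+32\kappa)\|a\|^2$, so
$$\|F(d)\|\le\Gamma:=64\sqrt{1+\kappa}. \tag{17}$$
A uniform bound of this kind is also the starting point of [11]. From the definition, if $\|d\|_\infty,\|d'\|_\infty\le1/4$, then
$$q=F(d)(a+d'q)\iff q=F(d+d')a. \tag{18}$$
Consequently the derivative of $F$ in a direction $\eta$ is $F\operatorname{diag}(\eta)F$. The obvious bound for it is $\Gamma^2\|\eta\|$. The fact that (17) holds for every $d$ forces a better one.

**Lemma 6** *If $\|d\|_\infty\le1/4$ and $F=F(d)$, then $\|F\operatorname{diag}(\eta)F\|\le30\,\Gamma^{4/3}\|\eta\|$.*

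*Proof* For $|\gamma|\le1/4$, relation (18) gives
$$(1-\gamma F_{ii})\bigl(F(d+\gamma e_i)-F\bigr)=\gamma Fe_ie_i^TF.$$
If $|F_{ii}|\ge4$, the choice $\gamma=1/F_{ii}$ makes the left-hand side zero and the right-hand side nonzero. So $|F_{ii}|<4$. Taking $\gamma=1/4$ and using (17), we get $\|Fe_ie_i^TF\|\le16\Gamma$. Therefore
$$\|F\operatorname{diag}(\eta)F\|\le16\,\Gamma\|\eta\|_1. \tag{19}$$

Next let $\|\eta\|_\infty\le1$ and $\|a\|=1$. Put $g=Fa$, $f=F(\eta g)$ and $\delta=\Gamma^{-2/3}\le1/16$. Choose $\xi$ at random, with $\log\xi$ uniform on $[\log\delta-1,\log\delta]$, and let
$$q=g+\xi f=F(a+\xi\eta g).$$
Call $i$ *bad* if $|q_i|<4\delta|g_i|$. This requires $-\xi f_i/g_i\in(1-4\delta,1+4\delta)$, an event of probability at most $\log\frac{1+4\delta}{1-4\delta}\le9\delta$. So for some $\xi$, the sum of $g_i^2$ over the bad indices is at most $9\delta\Gamma^2$.

For this $\xi$ write $\xi\eta g=d'q+a'$, where $a'$ is the part of $\xi\eta g$ on the bad indices and $\|d'\|_\infty\le1/4$. Then $\|a'\|\le3\delta^{3/2}\Gamma=3$. By (18) we have $q=F(d+d')(a+a')$, so $\|q\|\le4\Gamma$. Hence $\|f\|\le5\Gamma/\xi\le14\Gamma^{5/3}$. We have shown that
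$$\|F\operatorname{diag}(\eta)F\|\le14\,\Gamma^{5/3}\|\eta\|_\infty. \tag{20}$$

Finally, let $\|\eta\|=1$. The entries of modulus greater than $\Gamma^{-1/3}$ have $\ell_1$-norm at most $\Gamma^{1/3}$. Apply (19) to these entries and (20) to the others. □

This lemma lets us correct by changing the scaling while the right-hand side stays fixed. Put
$$\beta=\frac1{60\,\Gamma^{4/3}},\qquad\theta=\frac\beta{4\sqrt n},\qquad m=\lceil\log_2\Gamma\rceil.$$

**Algorithm 2** (Secant Corrector)

Repeat the following steps.

1. Set $\tau\leftarrow(1-\theta)\tau$ and $a\leftarrow2\sqrt{\tau/(xs)}-2e$.
2. Define $\phi(q)=q\big/\bigl(2e+a+\sqrt{(2e+a)^2+q^2}\bigr)$.
3. Starting from $q^0=0$, compute $q^l=F(\phi(q^{l-1}))a$ for $l=1,\dots,m$.
4. Add the answer $\lceil u,v\rfloor$ of the last query to $z$.

**Proposition 3** *If the problem is $P_*(\kappa)$, then the iterates of Algorithm 2 are strictly feasible and satisfy $\|xs/\tau-e\|\le\beta/4$.*

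*Proof* Assume the claim at the start of an iteration. After the reduction of $\tau$ we have $\|xs/\tau-e\|\le0.6\beta$, and hence $\|a\|\le\beta$.

Each component of $\phi$ vanishes at zero and has derivative at most $1/(2(2+a_i))<1$ in modulus. By (17) and induction, all queries are admissible and $\|q^l\|\le\Gamma\beta\le1/240$. By Lemma 6, the map $q\mapsto F(\phi(q))a$ has Lipschitz constant at most $30\Gamma^{4/3}\beta=1/2$ on this ball. Thus
$$\|q^m-q^{m-1}\|\le2^{1-m}\Gamma\beta\le2\beta.$$

The last answer has $q=q^m$ and $p=a+\phi(q^{m-1})q$. Both vectors are small, so the new point is positive. Let $p^*=a+\phi(q)q$. Then
$$\|p-p^*\|\le\beta/120,\qquad(2e+p^*)^2-q^2=(2e+a)^2=4\tau/(xs).$$
Therefore
$$\frac{(x+u)(s+v)}\tau-e=\frac{(2e+p)^2-q^2}{(2e+a)^2}-e=\frac{(p-p^*)(4e+p+p^*)}{(2e+a)^2}.$$
The norm of this vector is at most $2\|p-p^*\|\le\beta/4$. □

Algorithm 2 reaches $\mu(z)\le\varepsilon$ in $O(\Gamma^{4/3}\sqrt n\,L)$ iterations of $m$ queries each. This is the stated bound for $K_*$, and the proof of Theorem 1 is complete.

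Neither short step method needs to know $\kappa$ in advance. One tries $1+\kappa=1,2,4,\dots$, runs each trial for its prescribed number of queries, and abandons it if positivity is lost. All iterates satisfy (4), so success can be checked directly. The costs grow geometrically, and the total has the same order as the cost for the true value of $\kappa$.
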